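# A Short Proof of Central Path Convergence Under Simultaneous Data Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract**

For linear programs that are strictly primal and dual feasible, Holder characterized when central points converge as the barrier parameter vanishes, the right-hand side converges arbitrarily, and the cost vector converges along a ray. We give a short, elementary proof of this theorem, including the values of the limits. The proof evaluates the centrality equations on a fixed vector of the null space, which removes the right-hand side from the problem. The same step yields Holder's set convergence theorem. It also answers a question he left open: for strictly feasible data whose right-hand sides have a strictly feasible limit, we characterize primal convergence under arbitrary sequences of costs and barrier parameters.

**Keywords:** Central Path, Analytic Center, Linear Programming, Sensitivity Analysis

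## 1 Introduction

An infeasible interior point method changes the data of a linear program while it reduces the barrier parameter. The points it targets therefore lie on many different central paths, and they need not converge. Holder [8] determined exactly when they do. This paper shows that his characterization follows from one identity.

Consider the pair

$$\min\{cx : Ax=b,\ x\ge 0\}\qquad\text{and}\qquad \max\{yb : yA+s=c,\ s\ge 0\}, \tag{1}$$

where $A\in\mathbb R^{m\times n}$ has full row rank and $c$, $y$, $s$ are row vectors. We call $b$ *admissible* if $Ax=b$ for some $x>0$, and $c$ *admissible* if $c-yA>0$ for some $y$. For admissible data and $\mu>0$, the system

$$Ax=b,\qquad yA+s=c,\qquad x>0,\qquad x_is_i=\mu\quad(i=1,\dots,n) \tag{2}$$

has a unique solution. Its primal part $x(\mu,b,c)$ is the unique minimizer of $cx-\mu\sum_i\ln x_i$ over the primal feasible region [14].

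Let $\mathcal P$ and $\mathcal P^*$ be the primal feasible and optimal sets for $(b,c)$. For a nonempty $F\subseteq\mathcal P$, put

$$I(F)=\{i: x_i>0\text{ for some }x\in F\},\qquad \beta_F(x)=-\sum_{i\in I(F)}\ln x_i,$$

with $\ln0=-\infty$. If $F$ is a polytope, its *analytic center* is the unique minimizer of $\beta_F$ over $F$. The analytic center of $\mathcal P^*$ is denoted by $x^*$, and McLinden [11] proved that $x(\mu,b,c)\to x^*$ as $\mu\to0$.

The *optimal partition* $(B|N)$ consists of $B=I(\mathcal P^*)$ and its complement. As in [8], $\mathcal H^2(b,c)$ is the set of directions $\delta c$ such that $(b,c+\tau\delta c)$ has optimal partition $(B|N)$ for all sufficiently small $\tau>0$. The set $\mathcal H^1(b,c)$ is defined in the same way for directions $\delta b$.

We write $\mu^k\downarrow0$ for a positive sequence that tends to zero, monotonically or not. Nonnegative scalar sequences may converge to $\infty$, while limits of vectors are finite. The following assumption, taken from [8], is in force throughout.

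**Assumption 1** *The vectors $b$, $c$, $b^k$ and $c^k$ are admissible, $\mu^k>0$, and $b^k\to b$.*

Set $x^k=x(\mu^k,b^k,c^k)$. Our main goal is to reprove Theorem 3.2 of [8], which concerns $c^k=c+\tau^k\delta c$ with $\mu^k\downarrow0$ and $\tau^k\downarrow0$. It states that $x^k\to x^*$ if $\delta c\in\mathcal H^2(b,c)$, and that otherwise $x^k$ converges exactly when $\mu^k/\tau^k$ does. Sections 2 and 3 contain the whole proof, which relies only on the solvability of (2) and the basic structure of polyhedra. Sections 4 and 5 apply the same lemmas to set convergence and to arbitrary costs.

Several partial results preceded [8]. Mizuno, Todd and Ye [12] studied the boundary of the surface of perturbed centers. Monteiro and Tsuchiya [13] treated perturbations tied to a single parameter. Holder, Sturm and Zhang [9] found the limit for linear changes in $b$ when $\mu^k/\tau^k$ is constant or tends to infinity. Tseng [17] gave a sufficient condition for the convergence of regularized solutions with a perturbed right-hand side.

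The only earlier proof of the full characterization that we know is the one in [8]. It freezes $x_N$ and regards $x_B$ as a central point of a moving slice of the feasible region. Passing to the limit then uses a uniform bound on level sets, the continuity of polyhedra in $b$, the analytic dependence of central points on the data [16], and the continuity of analytic centers at possibly degenerate right-hand sides [2]. Necessity uses the strict monotonicity of the objective along a central path [5]. We need neither the slices nor any of these results.

Our ingredients are classical. Identity (5) below underlies the textbook proof of McLinden's theorem [7, 14]; see [3] for a recent account. That proof applies it to $v-x^k$ with $v$ optimal, a vector that leaves the null space of $A$ once $b^k\ne b$. We apply it to $v-u$, where $u$ is a cluster point. Displacing $x^k$ by such a fixed vector is a known device in the study of penalty trajectories [1, 4]. What we add is the observation that it eliminates $b^k$ and gives an exact limit formula, from which both directions of the characterization can be read.

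## 2 Preliminary Results

We use two standard facts about polyhedra [15, Chapter 8]. Call $r$ a *recession direction* if $Ar=0$, $r\ge0$ and $r\ne0$. First, there is a finite, possibly empty, set $R$ of recession directions whose nonnegative combinations include all the others, and

$$\mathcal P=\operatorname{conv}(V)+\operatorname{cone}(R), \tag{3}$$

where $V$ is the finite, nonempty set of vertices of $\mathcal P$. Second, each nonempty face $F$ of $\mathcal P$ equals $\{x\in\mathcal P: x_i=0\text{ for } i\notin I(F)\}$.

If $c$ is any admissible cost, with $c-yA>0$, then

$$cr=(c-yA)r>0\quad\text{for every recession direction } r. \tag{4}$$

By (3), its optimal set over $\mathcal P$ is therefore the convex hull of the cheapest vertices. The first lemma uses this to restate the definition of $\mathcal H^2(b,c)$.

**Lemma 2.1** *The following are equivalent: (a) $\delta c\in\mathcal H^2(b,c)$; (b) $\delta c\,x$ is constant on $\mathcal P^*$; (c) $\delta c_B\in\operatorname{row}(A_B)$.*

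**Proof:** A face $F$ is determined by $I(F)$, so (a) says that $c+\tau\delta c$ has optimal set $\mathcal P^*$ for all small $\tau>0$. In that case both $c$ and $c+\tau\delta c$ are constant on $\mathcal P^*$, which gives (b). If (b) holds and $\tau$ is small, then $c+\tau\delta c$ is admissible, takes one value on the vertices of $\mathcal P^*$, and takes larger values on the finitely many other vertices. This gives (a). Finally, $\mathcal P^*=\{x\ge0: A_Bx_B=b,\ x_N=0\}$ contains a point with $x_B>0$. So (b) holds exactly when $\delta c_B$ vanishes on $\operatorname{null}(A_B)$, which is (c). ∎

Put $g^k=c^k/\mu^k$, and let $(x^k,y^k,s^k)$ solve (2) for $(\mu^k,b^k,c^k)$. If $Ah=0$, then $c^kh=s^kh$. Since $s^k_i=\mu^k/x_i^k$, we obtain

$$g^kh=\sum_{i=1}^n\frac{h_i}{x_i^k}\qquad\text{whenever } Ah=0. \tag{5}$$

The vector $b^k$ does not appear in this identity. To describe its limit, define for $u,v\in\mathcal P$

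$$\Phi(u,v)=\sum_{i:\,v_i\ne u_i}\frac{v_i-u_i}{u_i}.$$

A term with $u_i=0$ has a positive numerator and is read as $+\infty$. In particular, $\Phi(u,v)$ is never $-\infty$.

**Lemma 2.2** *If $x^k\to u$ along a subsequence, then $u\in\mathcal P$, and along that subsequence*

$$g^k(v-u)\to\Phi(u,v)\in(-\infty,+\infty]\qquad\text{for every }v\in\mathcal P.$$

**Proof:** We have $u\ge0$ and $Au=\lim b^k=b$. Take $h=v-u$ in (5) and pass to the limit in each term. ∎

The next two lemmas show that cluster points exist and tell us how to recognize them.

**Lemma 2.3** *If $\liminf g^kr>0$ for every recession direction $r$, then $x^k$ is bounded. If $c^k\to c$ and $\mu^k\downarrow0$, then $x^k$ is bounded and all of its cluster points lie in $\mathcal P^*$.*

**Proof:** If $x^k$ is unbounded, take a subsequence with $\|x^k\|\to\infty$ and $x^k/\|x^k\|\to r$. Then $Ar=\lim b^k/\|x^k\|=0$, so $r$ is a recession direction. Moreover, $x_i^k\to\infty$ whenever $r_i>0$. By (5), $g^kr\to0$ along the subsequence, which proves the first claim.

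Now let $c^k\to c$ and $\mu^k\downarrow0$. By (4), $g^kr\to\infty$ for every recession direction $r$, so $x^k$ is bounded. If $u$ is a cluster point and $cv<cu$ for some $v\in\mathcal P$, then $g^k(v-u)\to-\infty$, contrary to Lemma 2.2. ∎

**Lemma 2.4** *Let $F\subseteq\mathcal P$ contain a cluster point $u$ of $x^k$. Suppose that $g$ is a row vector with $g^k(v-u)\to g(v-u)$ for all $v\in F$. Then $u$ is the unique minimizer of $gx+\beta_F(x)$ over $F$.*

**Proof:** By Lemma 2.2, $\Phi(u,v)=g(v-u)$ for all $v\in F$. These values are finite, so $u_i>0$ for all $i\in I(F)$. Since $\ln t<t-1$ for $0\le t\ne1$, every $v\in F$ other than $u$ satisfies

$$\beta_F(u)-\beta_F(v)=\sum_{i\in I(F)}\ln\frac{v_i}{u_i}<\Phi(u,v)=gv-gu.\qquad ∎$$

## 3 Characterizing Convergence Under Linear Cost Perturbations

Fix a direction $\delta c$, and let $\mathcal P^{**}$ be the set of minimizers of $\delta c\,x$ over the polytope $\mathcal P^*$. The possible limits of $x^k$ form the central path of this secondary problem, together with its two endpoints:

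$$z(\eta)=\begin{cases}\text{the analytic center of }\mathcal P^{**}&\text{if }\eta=0,\\ \text{the minimizer of }\delta c\,x+\eta\,\beta_{\mathcal P^*}(x)\text{ over }\mathcal P^*&\text{if }0<\eta<\infty,\\ x^*&\text{if }\eta=\infty.\end{cases}$$

Suppose that $c^k=c+\tau^k\delta c$, $\tau^k\downarrow0$ and $\mu^k\downarrow0$. By Lemma 2.3, $x^k$ is bounded and its cluster points lie in $\mathcal P^*$. To prove convergence it therefore suffices to identify an arbitrary cluster point. Because $cx$ is constant on $\mathcal P^*$,

$$g^k(v-u)=\frac{\tau^k}{\mu^k}\,\delta c\,(v-u)\qquad\text{for all }u,v\in\mathcal P^*. \tag{6}$$

We first compute the limits.

**Theorem 3.1 (Holder [8])** *Let $c^k=c+\tau^k\delta c$, $\tau^k\downarrow0$ and $\mu^k\downarrow0$. If $\mu^k/\tau^k\to\eta\in[0,\infty]$, then $x^k\to z(\eta)$.*

**Proof:** Let $u$ be a cluster point. If $\eta>0$, then (6) shows that Lemma 2.4 applies with $F=\mathcal P^*$ and $g=\delta c/\eta$, where $g=0$ for $\eta=\infty$. Hence $u=z(\eta)$.

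If $\eta=0$, then $\delta c\,(v-u)\ge0$ for all $v\in\mathcal P^*$, since otherwise (6) would tend to $-\infty$, contrary to Lemma 2.2. Thus $u\in\mathcal P^{**}$, and (6) vanishes for all $v\in\mathcal P^{**}$. Lemma 2.4 with $F=\mathcal P^{**}$ and $g=0$ gives $u=z(0)$. ∎

The main theorem follows from the same equation.

**Theorem 3.2 (Holder [8])** *Let $c^k=c+\tau^k\delta c$, $\tau^k\downarrow0$ and $\mu^k\downarrow0$.*

1. *If $\delta c\in\mathcal H^2(b,c)$, then $x^k\to x^*$.*
2. *If $\delta c\notin\mathcal H^2(b,c)$, then $x^k$ converges exactly when $\mu^k/\tau^k$ converges in $[0,\infty]$.*

**Proof:** If $\delta c\in\mathcal H^2(b,c)$, then (6) vanishes identically by Lemma 2.1. Lemma 2.4 with $F=\mathcal P^*$ and $g=0$ shows that every cluster point is $x^*$.

Let $\delta c\notin\mathcal H^2(b,c)$. Sufficiency is Theorem 3.1. For necessity, suppose that $x^k\to u$. Then $u\in\mathcal P^*$, and Lemma 2.1 provides $v\in\mathcal P^*$ with $\delta c\,(v-u)\ne0$. By (6) and Lemma 2.2,

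$$\frac{\tau^k}{\mu^k}=\frac{g^k(v-u)}{\delta c\,(v-u)}\ \longrightarrow\ \frac{\Phi(u,v)}{\delta c\,(v-u)}.$$

So the positive sequence $\tau^k/\mu^k$ converges in $[0,\infty]$, and so does its reciprocal. ∎

This completes the proof of the main theorem, and the rest of the paper develops consequences of the argument.

Applied to subsequences, Theorem 3.1 shows that the cluster points of $x^k$ are exactly the points $z(\eta)$ for which $\eta$ is a cluster point of $\mu^k/\tau^k$. It also shows that $z(0)=\lim_{\eta\downarrow0}z(\eta)$, which is how [8] defines this endpoint. Indeed, given $\eta^j\downarrow0$, the theorem lets us choose $\tau^j\in(0,1/j)$ with $x(\eta^j\tau^j,b,c+\tau^j\delta c)$ within $1/j$ of $z(\eta^j)$. A second application shows that these points tend to $z(0)$.

For the dual statement we use the Goldman–Tucker theorem [6]: when both programs in (1) are feasible, $N$ is the set of indices $i$ such that $s_i>0$ in some dual optimal solution. Let $(y^*,s^*)$ maximize $\sum_{i\in N}\ln s_i$ over the dual optimal set.

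**Theorem 3.3 (Holder [8])** *Let $b^k=b+\rho^k\delta b$, $\rho^k\downarrow0$, $\mu^k\downarrow0$, and let $c^k\to c$ arbitrarily. If $\delta b\in\mathcal H^1(b,c)$, then $(y^k,s^k)\to(y^*,s^*)$. If not, then $(y^k,s^k)$ converges exactly when $\mu^k/\rho^k$ converges in $[0,\infty]$.*

**Proof:** Let the rows of $\tilde A$ form a basis of $\operatorname{null}(A)$, and put $A^+=A^T(AA^T)^{-1}$. Then $s\in c+\operatorname{row}(A)$ is equivalent to $\tilde As^T=\tilde Ac^T$, and $Ax=b$ is equivalent to $x^T\in(A^+b)^T+\operatorname{row}(\tilde A)$. Replacing $(A,b,c)$ by $(\tilde A,\tilde Ac^T,(A^+b)^T)$ therefore preserves admissibility and exchanges $x$ and $s$ in (2).

The new objective is $sA^+b=cA^+b-yb$, so the new primal optimal solutions are the old optimal slacks. By the Goldman–Tucker theorem, the two parts of each optimal partition are exchanged. Thus $\delta b\in\mathcal H^1(b,c)$ exactly when $(A^+\delta b)^T$ lies in the set $\mathcal H^2$ of the new program. Theorem 3.2 gives the claim for $s^k$, and $y^k=(c^k-s^k)A^+$. ∎

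When both perturbations are linear, as in an infeasible interior point method, Theorems 3.2 and 3.3 together characterize the convergence of $(x^k,y^k,s^k)$.

## 4 Set Convergence

The lemmas of Section 2 also describe the limit of the perturbed paths as sets. We write $H^k\to H$ if $H$ contains every cluster point of every sequence $h^k\in H^k$, and each point of $H$ is the limit of such a sequence. This implies convergence in the sense used in [8].

Let $\Gamma$ consist of the points $x(\mu,b,c)$ for $0<\mu<\infty$, the points $z(\eta)$ for $0\le\eta\le\infty$, and, if $\mathcal P$ is bounded, the analytic center $\bar x$ of $\mathcal P$.

**Theorem 4.1 (Holder [8])** *If $c^k=c+\tau^k\delta c$ and $\tau^k\downarrow0$, then the closures of the paths $\{x(\mu,b^k,c^k):\mu>0\}$ converge to $\Gamma$.*

**Proof:** Let $u$ be a cluster point of a sequence drawn from the closures. After moving the $k$th term by less than $1/k$, we may assume that it is $x^k=x(\mu^k,b^k,c^k)$ for some $\mu^k>0$. Pass to a subsequence on which $x^k\to u$, $\mu^k\to\mu\in[0,\infty]$ and $\mu^k/\tau^k\to\eta\in[0,\infty]$.

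If $\mu=0$, then $u=z(\eta)$ by Theorem 3.1. Otherwise $g^k\to c/\mu$, read as $0$ for $\mu=\infty$, and Lemma 2.4 shows that $u$ minimizes $(c/\mu)x-\sum_{i=1}^n\ln x_i$ over $\mathcal P$. For finite $\mu$ this means that $u=x(\mu,b,c)$. For $\mu=\infty$ there can be no recession direction $r$, since $u+r$ would have a smaller value. So $\mathcal P$ is bounded and $u=\bar x$.

Conversely, fix $\mu,\eta\in(0,\infty)$ and take $\mu^k$ to be $\mu$, $\eta\tau^k$, $(\tau^k)^2$, $\sqrt{\tau^k}$ or, if $\mathcal P$ is bounded, $k$. In each case $x^k$ is bounded by (4) and Lemma 2.3. By the preceding paragraph its only cluster point is, respectively, $x(\mu,b,c)$, $z(\eta)$, $z(0)$, $z(\infty)$ or $\bar x$. ∎

## 5 Arbitrary Cost Perturbations

We now impose nothing beyond Assumption 1, so $\mu^k$ and $c^k$ need not converge or be bounded. Section 5 of [8] gives sufficient conditions for convergence in this setting and leaves a characterization open.

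With $V$ and $R$ as in (3), define the scaled optimality gap

$$\gamma^k(x)=\frac{c^kx-\min_{w\in V}c^kw}{\mu^k},\qquad x\in\mathcal P.$$

It is nonnegative by (3) and (4). Note that it is measured on the unperturbed region $\mathcal P$.

**Theorem 5.1** *Under Assumption 1, $x^k$ converges exactly when both of the following hold:*

1. *for each $w\in V$, the sequence $\gamma^k(w)$ has a limit in $[0,\infty]$;*
2. *for each $r\in R$, the sequence $c^kr/\mu^k$ has a limit in $(0,\infty]$.*

**Proof:** If $x^k\to u$ along a subsequence, then Lemma 2.2 shows that along that subsequence

$$0\le\gamma^k(u)=-\min_{w\in V}g^k(w-u)\ \longrightarrow\ -\min_{w\in V}\Phi(u,w)<\infty. \tag{7}$$

Suppose that $x^k\to u$. Then $\gamma^k(w)=\gamma^k(u)+g^k(w-u)$ has a limit by (7) and Lemma 2.2. By (5), $g^kr$ tends to $\sum_{i:\,r_i>0}r_i/u_i\in(0,\infty]$. So both conditions hold.

Conversely, assume both conditions. The second condition and Lemma 2.3 show that $x^k$ is bounded. By (3), for each $x\in\mathcal P$ the sequence $\gamma^k(x)$ is a fixed nonnegative combination of the sequences in the two conditions, so it has a limit in $[0,\infty]$. By (7), this limit is finite when $x$ is a cluster point.

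Let $u$ and $v$ be cluster points. Then $g^k(v-u)=\gamma^k(v)-\gamma^k(u)$ has a finite limit. By Lemma 2.2, this limit equals both $\Phi(u,v)$ and $-\Phi(v,u)$. Hence $u_i$ and $v_i$ are positive wherever they differ, and

$$0=\Phi(u,v)+\Phi(v,u)=\sum_{i:\,v_i\ne u_i}\frac{(v_i-u_i)^2}{u_iv_i}.$$

Therefore $u=v$. ∎

The first condition resembles convergence in the horofunction compactification of a polyhedral norm. Ji and Schilling [10] identify that compactification with a polytope by means of a moment map, which plays a role similar to that of the central point here.

**Corollary 5.1** *Under Assumption 1, $x(\mu^k,b^k,c^k)$ converges exactly when $x(\mu^k,b,c^k)$ does, and the two limits then agree.*

**Proof:** The conditions of Theorem 5.1 do not involve $b^k$. If they hold for either sequence, they also hold for the sequence obtained by interleaving the two. ∎

**Example 5.1** Example 5.1 of [8] minimizes $x_1/k+(x_2+x_3)/\sqrt k$ over the unit cube with $\mu^k=1/k$, and it establishes convergence through three nested linear programs. Here $R$ is empty and $\gamma^k(w)=w_1+\sqrt k\,(w_2+w_3)$. This tends to $0$, $1$ or $\infty$ at each vertex, so $x^k$ converges by Theorem 5.1.

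## 6 Conclusions

For admissible data with $b^k\to b$, the behavior of the perturbed central points is governed by the limit of identity (5) on fixed null vectors. In one direction that limit identifies the cluster points, and in the other it recovers the limit of $\tau^k/\mu^k$. This proves Holder's characterization without any continuity theory for analytic centers. Under the same assumptions, it reduces primal convergence for arbitrary costs to the convergence of finitely many scalar sequences. The number of these sequences can be exponential in $n$, so Theorem 5.1 does not by itself give an efficient test.
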